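\documentclass{article}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\catC}{\mathbf{C}}
\newcommand{\MatR}{\mathbf{Mat}_{\mathbb{R}^+}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cpy}{\mathrm{copy}}
\newcommand{\del}{\mathrm{del}}
\newcommand{\capp}{\mathrm{cap}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\CI}{\mathrel{\perp\mkern-10mu\perp}}
\newcommand{\idcf}{\textnormal{\texttt{id-cf}}}
\newcommand{\simpcf}{\textnormal{\texttt{simplify-cf}}}

\title{\textbf{Identifying counterfactuals by bending wires}}
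\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lorenz and Tull formulate causal models as string diagrams in a
\emph{cd-category}, and give an algorithm, \idcf, which expresses
counterfactuals in terms of interventional data. They sketch a proof that it is
sound in every cd-category with normalisation and cancellative caps.

We give a short and complete proof of this theorem, in the same generality. It
rests on one lemma: bending down an output of a network diagram cuts the
corresponding wire. Once all outputs are bent, the mechanisms become factors of
a commutative product, and soundness amounts to regrouping them. This also
covers the runs of the algorithm whose output contains a feedback loop, which
the original sketch does not address.

The same lemma gives proofs of a few lines for their two theorems on
conditional independence: the \emph{semi-graphoid axioms} and, with an
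elementary fact about graphs, the soundness of \emph{d-separation}.
\end{abstract}

\tableofcontents

%*****************************************************************
\section{Introduction}\label{sec:intro}
%*****************************************************************

Many facts about causal models over finite sets have the same proof. One writes
the joint distribution as a product with one factor for each variable, and sorts
the factors into groups. A string diagram does not allow this directly. Its boxes
are composed in causal order, and the groups one would like to form need not
respect that order. In this article we recover the elementary argument for
diagrams, using structure which is already present in order to describe
conditioning.

\paragraph{Causal models in cd-categories.}
Lorenz and Tull \cite{LT} develop causal models, interventions and
counterfactuals in categories with copying, discarding, caps and normalisation,
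building on Refs.~\cite{Fong,CJ,JKZ,Fritz}. Their account leads up to the
soundness of the identification algorithm \idcf\ \cite[Thm.~90]{LT}, which we
take to be its main theorem. They also prove two theorems on conditional
independence: that it satisfies the semi-graphoid axioms \cite[Sec.~2.5]{LT},
and that d-separation is sound for it \cite[Sec.~3.4]{LT}.

\paragraph{Prior work.}
For finite probability the regroupings used below are classical. Grouping by
confounded components is due to Tian and Pearl \cite{TP}. It underlies the
counterfactual algorithms of Shpitser and Pearl \cite{SP}, on which \idcf\ is
modelled, and the counterfactual factorisation of Correa, Lee and Bareinboim
\cite[Thms.~2--4]{CLB}, which is the closest relative of our main calculation.
Deducing d-separation from a splitting of an ancestral set into two groups is
due to Lauritzen, Dawid, Larsen and Leimer \cite{LDLL}. These arguments evaluate
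distributions at points and sum over values, which one cannot do in a general
cd-category.

On the categorical side, Lorenzin and Zanasi \cite{LZ} turn mechanisms into the
factors of a Markov network, working in hypergraph categories, where wires bend
both ways. Our lemma is a form of this idea which needs caps only. The move which
proves it already occurs in the proof of disintegration in
\cite[Prop.~109]{LT}. Jacobs, Sz\'eles and Stein \cite{JSS} use caps and
normalisation to treat examples of conditional independence and of
counterfactuals. Fritz and Klingler \cite{FK} prove d-separation sound, for a
different notion of independence, in Markov categories with conditionals, and
Di Guardia et al.\ \cite{DEEF} give a graphical proof for Bayesian networks using
proof-nets. We know of no argument for the soundness of \idcf\ in its categorical
generality other than the sketch in \cite[App.~E]{LT}.

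\paragraph{This work.}
We prove all three theorems from the definitions, using no lemma from \cite{LT}
or from the works above.
\begin{itemize}
\item \emph{Soundness of} \idcf\ (Thm.~\ref{thm:main}). The original sketch
rewires each fragment of a diagram according to a case distinction, matches it
with a part of the original network, and contracts it to a box. The contraction
may create a directed cycle (Ex.~\ref{ex:loop}), and is then not a rewrite of
string diagrams in a cd-category. Our proof has no rewiring and no cases. It is
the single calculation \eqref{eq:main}, which applies with or without cycles.
\item \emph{The semi-graphoid axioms} (Thm.~\ref{thm:sg}). One factorisation
criterion replaces the preparatory results of \cite[App.~C]{LT} on
disintegration, iterated conditionals, supports and equivalent forms of
independence.
\item \emph{Soundness of d-separation} (Thm.~\ref{thm:dsep}). The original proof
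passes through the semi-graphoid axioms and cites the equivalence of the local
and global Markov conditions \cite{VP}. Ours uses neither, and does not need caps
to be cancellative.
\end{itemize}

\subsection{Outline and overview}

A mechanism $c_X\colon\Pa(X)\to X$ has to be placed above the mechanisms of the
parents of $X$. Bending its output down with a cap gives an effect
$\widehat{c}_X$ on $\Pa(X)\otimes X$, which plays the part of the function
$P(x\mid \mathrm{pa}(x))$. Effects can be multiplied by copying their shared
inputs, and this multiplication is commutative. We will see that bending all the
outputs of a network gives the product of the $\widehat{c}_X$. Bending only some
of the outputs frees the factors just enough for arguments about conditional
independence.

Section~\ref{sec:setup} fixes the setting, proves the bending lemma and derives
the semi-graphoid axioms. Section~\ref{sec:dsep} treats d-separation and
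Section~\ref{sec:cf} counterfactuals. A reader interested only in the main theorem
can go straight from Sec.~\ref{sec:caps} to Sec.~\ref{sec:cf}.

%*****************************************************************
\section{The categorical setup}\label{sec:setup}
%*****************************************************************

\subsection{Cd-categories and network diagrams}\label{sec:cd}

A \emph{cd-category} $\catC$ is a symmetric monoidal category whose objects carry
commutative comonoids $\cpy\colon X\to X\otimes X$ and $\del\colon X\to I$,
compatibly with $\otimes$ \cite{CJ}. Morphisms out of $I$ are \emph{states}, and
morphisms into $I$ are \emph{effects}. We write $|f|:=\del\circ f$. A morphism
$f$ is a \emph{channel} if $|f|=\del$, and is \emph{deterministic} if
$\cpy\circ f=(f\otimes f)\circ\cpy$. Deterministic states are called
\emph{sharp}. The standard example is the category $\MatR$ of finite sets and
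non-negative matrices $f(y\mid x)$.

It is convenient to describe diagrams by naming their wires. Fix a finite set of
\emph{variables}, each with an associated object. A set of variables also stands
for the tensor product of its objects, and swaps are suppressed. In
$f\colon A\to B$ the sets of variables $A$ and $B$ are taken to be disjoint.

\begin{definition}
Let $f\colon A\to B$ and $g\colon A'\to B'$, with $B'$ disjoint from $A\cup B$.
Their \emph{product}
\[
fg\colon A\cup(A'\setminus B)\to B\cup B'
\]
is the diagram in which $f$ is applied first and $g$ second, wires of the same
name are joined by copy maps, and the outputs of both boxes are kept.
\end{definition}

This is the conditional composition of \cite[Def.~2.3]{DRS}, with named wires. By
the comonoid laws it is associative and has the following properties.
\begin{itemize}
\item[(P1)] If no output of $f$ is an input of $g$, the boxes stand side by side
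and $fg=gf$. In particular, effects commute with each other.
\item[(P2)] If $g$ is a channel and $A'\subseteq A\cup B$, then discarding $B'$
from $fg$ leaves $f$.
\end{itemize}

A \emph{causal model} on a directed acyclic graph (DAG) with vertices $V$ consists
of a channel $c_X\colon\Pa(X)\to X$ for each $X\in V$, called its
\emph{mechanism}. Its \emph{network diagram} is the state $\prod_{X\in V}c_X$.
Products over vertices are always taken in a topological order, and the diagram
does not depend on which one.

\subsection{Caps and bending}\label{sec:caps}

We say that $\catC$ has \emph{caps} if each object has a symmetric effect
$\capp\colon X\otimes X\to I$, compatibly with $\otimes$, such that
$\capp\circ\cpy=\del$ and
\begin{equation}\label{eq:cap}
(\id\otimes\capp)\circ(\cpy\otimes\id)\;=\;(\capp\otimes\id)\circ(\id\otimes\cpy).
\end{equation}
To \emph{bend} an output $X$ is to plug it into one leg of a cap, whose other leg
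becomes an input named $X$. We write $f^W$ for the result of bending those
outputs of $f$ which lie in $W$. Bending all the outputs of $f\colon A\to B$ gives
an effect $\widehat f$ on $A\cup B$, which we call its \emph{density}. The caps
are \emph{cancellative} if $f^W=g^W$ implies $f=g$, for all $f,g\colon A\to B$
and all $W$.

\begin{example}
In $\MatR$ the caps $\capp(x,y)=\delta_{x,y}$ are cancellative, and
$\widehat f(a,b)=f(b\mid a)$. The product of effects is the pointwise product of
functions.
\end{example}

\begin{lemma}[Bending]\label{lem:bend}
In a cd-category with caps, $(fg)^W=f^Wg^W$ whenever $fg$ is defined. In
particular, the density of a product is the product of the densities.
\end{lemma}

\begin{proof}
It suffices to bend one variable $X$. The two sides are the same diagram unless
$X$ is both an output of $f$ and an input of $g$. In that case, omitting the other
wires, the claim reads
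\[
\begin{tikzpicture}[baseline=18pt,scale=0.85,
  bx/.style={draw,fill=white,minimum size=5mm},
  dt/.style={draw,circle,fill=white,inner sep=1.6pt}]
\draw (0,0)--(0,0.8);
\draw (0,0.8) to[out=180,in=-90] (-0.6,1.3) -- (-0.6,1.8);
\draw (0,0.8) to[out=0,in=-90] (0.6,1.3)
  to[out=90,in=90,looseness=1.6] (1.4,1.3) -- (1.4,-0.3);
\node[bx] at (0,0) {$f$};
\node[bx] at (-0.6,1.8) {$g$};
\node[dt] at (0,0.8) {};
\node at (1.4,-0.6) {$X$};
\end{tikzpicture}
\qquad=\qquad
\begin{tikzpicture}[baseline=18pt,scale=0.85,
  bx/.style={draw,fill=white,minimum size=5mm},
  dt/.style={draw,circle,fill=white,inner sep=1.6pt}]
\draw (0,0)--(0,1.3) to[out=90,in=90,looseness=1.6] (0.8,1.3)
  to[out=-90,in=180] (1.4,0.8);
\draw (1.4,0.8) to[out=0,in=-90] (2,1.3) -- (2,1.8);
\draw (1.4,0.8)--(1.4,-0.3);
\node[bx] at (0,0) {$f$};
\node[bx] at (2,1.8) {$g$};
\node[dt] at (1.4,0.8) {};
\node at (1.4,-0.6) {$X$};
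\end{tikzpicture}
\]
which is Eq.~\eqref{eq:cap}.
\end{proof}

A sharp state $x$ has an associated \emph{sharp effect}
$x^\dagger:=\capp\circ(\id\otimes x)$. Feeding $x$ into the second input of
\eqref{eq:cap} gives
\begin{equation}\label{eq:split}
(\id\otimes x^\dagger)\circ\cpy=x\circ x^\dagger .
\end{equation}
A \emph{valuation} $t$ assigns sharp states to some of the variables. We write
$f[t]$ for $f$ with $t(X)$ fed into each input $X$, and $t(X)^\dagger$ placed on
each output $X$, wherever $t(X)$ is defined. By the definition of $x^\dagger$, and
since sharp states are copied, we have
\begin{equation}\label{eq:subst}
\widehat{f[t]}=\widehat f\,[t]
\qquad\text{and}\qquad
(ee')[t]=e[t]\,e'[t]\quad\text{for effects }e,e'.
\end{equation}

\subsection{Normalisation and conditional independence}\label{sec:ci}

A morphism $g$ is a \emph{partial channel} if $g=|g|\,g$. A \emph{normalisation}
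\cite[Def.~8]{LT} assigns to each $f$ a partial channel $\N f$ with
$f=|f|\,\N f$, in such a way that partial channels are left fixed and
\[
\N(f\otimes g)=\N f\otimes\N g,\qquad
\N|f|=|\N f|,\qquad
\N(f\circ\cpy)=\N f\circ\cpy .
\]
The first and last of these equations give
\begin{equation}\label{eq:mult}
\N(fg)=\N f\,\N g\qquad\text{whenever $f$ and $g$ have the same inputs.}
\end{equation}

Let $\omega$ be any state over the variables. For disjoint sets $Y,W$, let
$\omega_Y^W\colon W\to Y$ be its marginal on $Y\cup W$ with $W$ bent. The
\emph{conditional} of $Y$ given $W$ is $\N\omega_Y^W$.\footnote{It makes no
difference whether outputs are discarded or permuted before or after normalising.
If $h$ is a channel then $h\circ k=|k|\,(h\circ\N k)$, and $h\circ\N k$ is a
partial channel with $|h\circ \N k|=|\N k|$. So \eqref{eq:mult} gives
$\N(h\circ k)=|\N k|\,(h\circ\N k)=h\circ\N k$.}
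We abbreviate disjoint unions by juxtaposition.

\begin{definition}\textnormal{(Conditional independence \cite[Sec.~2.5]{LT}):}
For disjoint $Y,Z,W$, write $(Y\CI Z\mid W)_\omega$ if
$\N\omega^W_{YZ}=\N\omega^W_Y\;\N\omega^W_Z$.
\end{definition}

\begin{lemma}\label{lem:ci}
In a cd-category with caps and normalisation, $(Y\CI Z\mid W)_\omega$ holds iff
$\omega^W_{YZ}=fg$ for some morphisms $f\colon W\to Y$ and $g\colon W\to Z$.
\end{lemma}

\begin{proof}
Given independence, take $f=|\omega^W_{YZ}|\,\N\omega^W_Y$ and $g=\N\omega^W_Z$.
Conversely, the marginals of $fg$ are $f\,|g|$ and $|f|\,g$, so by \eqref{eq:mult}
\[
\N\omega^W_Y\;\N\omega^W_Z=\N f\;|\N g|\;|\N f|\;\N g=\N f\;\N g=\N\omega^W_{YZ}.
\qedhere
\]
\end{proof}

\begin{theorem}[Semi-graphoid axioms]\label{thm:sg}
Let $\omega$ be any state in a cd-category with normalisation and cancellative
caps. For disjoint sets $X,Y,Z,W$ of its outputs, independence in $\omega$
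satisfies
\begin{align*}
&\text{Symmetry:} & (X\CI Y\mid Z)&\Rightarrow(Y\CI X\mid Z),\\
&\text{Decomposition:} & (X\CI YW\mid Z)&\Rightarrow(X\CI Y\mid Z),\\
&\text{Weak union:} & (X\CI YW\mid Z)&\Rightarrow(X\CI Y\mid ZW),\\
&\text{Contraction:} & (X\CI Y\mid ZW)\wedge(X\CI W\mid Z)&\Rightarrow(X\CI YW\mid Z).
\end{align*}
\end{theorem}

\begin{proof}
We use Lem.~\ref{lem:ci} throughout. Symmetry is (P1). If $\omega^Z_{XYW}=fg$ with
$f\colon Z\to X$ and $g\colon Z\to YW$, then discarding the output $W$ of $g$ gives
decomposition, and bending it gives weak union.

For contraction, write $\omega^{ZW}_{XY}=ab$ and $\omega^Z_{XW}=fg$, where $a$ and
$f$ have output $X$. Both $a\,|b|$ and $(fg)^W$ equal $\omega_X^{ZW}$. Hence, by
Lem.~\ref{lem:bend},
\[
(\omega^Z_{XYW})^W=ab=a\,|b|\,\N b=(fg)^W\,\N b=(fg\,\N b)^W .
\]
Cancelling the caps gives $\omega^Z_{XYW}=f\,(g\,\N b)$, with
$g\,\N b\colon Z\to YW$.
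\end{proof}

%*****************************************************************
\section{Causal models and d-separation}\label{sec:dsep}
%*****************************************************************

Paths and walks in a DAG may traverse edges in either direction. An occurrence of
a vertex $K$ in the form $\to K\leftarrow$ is a \emph{collider}. A set $W$
\emph{blocks} a path if some non-collider lies in $W$, or if some collider neither
lies in $W$ nor has a descendant there. For disjoint $Y,Z,W$, we say that $W$
\emph{d-separates} $Y$ and $Z$ if it blocks every path between them. We need one
direction of the criterion of Ref.~\cite{LDLL}, which is proved in
App.~\ref{app:graph}. The \emph{family} of a vertex $X$ is $\{X\}\cup\Pa(X)$.

\begin{lemma}\label{lem:graph}
Suppose that $W$ d-separates $Y$ and $Z$, and let $A$ consist of $Y\cup Z\cup W$
and its ancestors. Then $A\setminus W$ is a disjoint union of sets $L\supseteq Y$
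and $M\supseteq Z$ such that no family of a vertex of $A$ meets both.
\end{lemma}

\begin{theorem}[Soundness of d-separation]\label{thm:dsep}
Let $\omega=\prod_{X\in V}c_X$ be the state of a causal model in a cd-category with
caps and normalisation. If $W$ d-separates $Y$ and $Z$, then
$(Y\CI Z\mid W)_\omega$.
\end{theorem}

\begin{proof}
Take $A,L,M$ as in Lem.~\ref{lem:graph}, and a topological order which lists $A$
first. By (P2) the marginal on $A$ is $\prod_{X\in A}c_X$, and by
Lem.~\ref{lem:bend} bending $W$ turns it into $\prod_{X\in A}c_X^W$. The factors
whose family meets $L$ have inputs in $L\cup W$ and outputs in $L$. The others
have inputs in $M\cup W$ and outputs in $M$. By (P1) factors of different kinds
commute, so the product is $fg$ with $f\colon W\to L$ and $g\colon W\to M$, any
unused inputs being discarded. Now discard $L\setminus Y$ and $M\setminus Z$, and
apply Lem.~\ref{lem:ci}.
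\end{proof}

%*****************************************************************
\section{Counterfactuals}\label{sec:cf}
%*****************************************************************

In this section $\catC$ has normalisation $\N$ and cancellative caps, as in
\cite[Sec.~8]{LT}. No property of $\N$ will be used. We first recall the problem
and the algorithm.

\subsection{The identification problem}

Let $G$ be an acyclic directed mixed graph, that is, a DAG on a set $O$ of observed
variables together with some bi-directed edges. Its \emph{rootification} is the DAG
on $V=O\cup R$ which keeps the directed edges and has, for each maximal bi-directed
clique, a new \emph{root} in $R$ whose children are the members of that clique.

A \emph{functional causal model} on this DAG gives each $X\in V$ a noise channel
$\lambda_X\colon I\to U_X$ and a deterministic channel
$f_X\colon\Pa(X)\otimes U_X\to X$. It defines a causal model with mechanisms
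$c_X:=f_X\circ(\id\otimes\lambda_X)$. For disjoint $S,T\subseteq O$, the channel
$P(S;\Do(T))\colon T\to S$ is obtained from its network diagram by deleting the
mechanisms of $T$, so that these wires become inputs, and discarding all outputs
outside $S$. These channels form the interventional data $P_*$.

A \emph{query} lists finitely many worlds. In each world some observed variables
are set to normalised sharp states, some are conditioned on by sharp effects, and
some of those not conditioned on are chosen as outputs.\footnote{A sharp state of a
tensor product is the tensor product of its marginals, which are sharp, so these
data may be given one variable at a time. In \cite{LT} a query must have
conditioning in one world and outputs in another. We do not need this.}
The diagram $D$ of the query contains one copy of the network of the $f_X$ for each
world, with each $\lambda_X$ occurring once and copied to all worlds. In each world
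the $f_X$ of the variables being set are replaced by their sharp states, the sharp
effects are applied, and the remaining variables are discarded unless they are
outputs. The \emph{counterfactual} is the state $\N D$. The problem is to compute it
from $G$, the query and $P_*$.

\subsection{The algorithm \texorpdfstring{\idcf}{id-cf}}\label{sec:algo}

\noindent\rule{\textwidth}{0.03cm}\\
function \idcf($G$, query, $P_*$):\\[-0.2cm]
\rule{\textwidth}{0.01cm}
\begin{enumerate}
\item \emph{Simplify $D$.} Delete discarded channels and discarded branches of copy
maps. Going through $V$ in topological order, merge those boxes $f_X$ which receive
the same inputs, meaning copies of one wire or equal sharp states, into a single
box followed by a copy map. Before and after each merge, use \eqref{eq:split}
wherever a sharp effect meets a copy map. Finally, wherever $\lambda_X$ feeds just
one box $f_X$, write $c_X$ for the pair.

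\item \emph{Test the noise.} If some $\lambda_X$ remains, output FAIL. Otherwise
each variable has at most one box. Let $A$ be the set of observed variables which
have one. The \emph{components} are the connected components $S$ of $A$ under the
bi-directed edges of $G$ within $A$. The \emph{fragment} of $S$ consists of the
boxes of $S$ and of its parents in $R$.

\item \emph{Test the fragments.} Output FAIL unless, for each component $S$ and each
$X\in O$ occurring in its fragment, the wires of type $X$ which enter or leave the
boxes of the fragment agree in one of two ways:
\begin{itemize}
\item[(a)] all carry the output of $c_X$, and this meets no sharp effect; or
\item[(b)] there is a sharp state $x$ such that those entering a box are fed by $x$,
and any leaving a box ends in $x^\dagger$.
\end{itemize}
Put $t_S(X):=x$ in case (b), and leave the valuation $t_S$ undefined elsewhere.

\item \emph{Replace} the fragment of each $S$, with its sharp states and effects, by
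\[
q_S:=Q_S[t_S],\qquad\text{where}\quad
Q_S:=P\big(S;\Do((\Pa(S)\cap O)\setminus S)\big)\in P_* ,
\]
and output the normalisation of the resulting diagram.
\end{enumerate}
\vspace{-0.3cm}
\rule{\textwidth}{0.03cm}

\begin{remark}\textnormal{(Relation to the original statement):}
Step 1 is the subroutine \simpcf\ of \cite[Sec.~8.2.2]{LT}, and the fragments are
the $R$-fragments of \cite[Sec.~8.2.3]{LT}. Of the four cases accepted there, 4.1.1.a
and 4.1.2.a fall under (a), while 4.1.1.b and 4.1.2.b fall under (b). So every run
accepted there is accepted here. The box inserted in their step 4.2, together with
its sharp states and effects, is $q_S$. An output of $q_S$ which is needed nowhere
outside the fragment is simply discarded.
\end{remark}

Let us record the shape of the diagram on a run which does not fail. Each move in
Step 1 preserves the property that a wire of type $X\in V$ leads back, through copy
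maps, either to a box of $X$ or to a sharp state. Roots never meet sharp states or
effects. At the end, an output of a box which meets a sharp effect goes nowhere
else. Call $X\in A$ \emph{free} if the output of $c_X$ meets no sharp effect. The
simplified diagram is then
\[
h\circ\omega ,
\]
where $\omega$ is the state on the free variables formed by all the boxes, with the
sharp states and effects attached to them. The remainder $h$ consists of copy maps
and discards, sharp states at outputs, and scalars $y^\dagger\circ x$. It depends only
on $G$ and the query, as do the components and valuations. Step 4 keeps $h$ and
replaces $\omega$ by the boxes $q_S$, wired together by name. This wiring need not be
acyclic.

\begin{example}\label{ex:loop}
Let $G$ have edges $Z\to X\to W\to Y$ and $X\leftrightarrow Y$. Condition on $Z=z$ in
a world without interventions, and ask for $Y$ in a world where $Z$ is set to $z'$.
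The components are $\{Z\}$, $\{X,Y\}$ and $\{W\}$, and the tests are passed, also in
their original form. The box $q_{\{X,Y\}}$ has input $W$ and output $X$, while
$q_{\{W\}}$ has input $X$ and output $W$, so that each feeds the other. In $\MatR$ the
output is the normalisation of
\[
y\;\mapsto\;P(z)\sum_{x,w}P(x,y;\Do(z',w))\;P(w;\Do(x)).
\]
\end{example}

A general cd-category has no feedback, so we have to say what such an output denotes.

\begin{definition}\label{def:composite}
Let $q_1,\dots,q_m$ be morphisms whose sets of outputs partition a set $F$, and whose
inputs lie in $F$. A state on $F$ is their \emph{composite} if its density is
$\widehat q_1\cdots\widehat q_m$.
\end{definition}

By cancellativity there is at most one composite. If the wiring is acyclic, then by
Lem.~\ref{lem:bend} the composite is the ordinary value of the string diagram, namely
the product of the $q_i$ in a suitable order. In $\MatR$ it is always the product of
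the matrix entries, as in the example. Thus the definition agrees with the usual
reading of the output in both situations. In the remaining ones, the existence of the
composite is part of what we prove.

\subsection{Soundness}

\begin{theorem}[Soundness of \idcf]\label{thm:main}
Let $\catC$ be a cd-category with normalisation and cancellative caps, and suppose that
\idcf\ does not output FAIL on $G$, a query and $P_*$. Then for every functional causal
model on the rootification of $G$ with interventional data $P_*$, the output is defined
and equals the counterfactual $\N D$.
\end{theorem}

\begin{proof}
Each move in Step 1 is an equation in $\catC$: a comonoid law, Eq.~\eqref{eq:split}, or
the definition of a channel, of a deterministic morphism or of $c_X$. Hence
$D=h\circ\omega$, and it suffices to show that $\omega$ is the composite of the $q_S$.

For $B\subseteq O$, let $r_B$ be the tensor product of the mechanisms of those roots
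which have a child in $B$. We write $f\circ r_B$ for the result of feeding this state
into the corresponding inputs of $f$. With $S(X)$ the component of $X$, we have
\[
\omega=\Big(\prod_{X\in A}c_X[t_{S(X)}]\Big)\circ r_A
\qquad\text{and}\qquad
Q_S=\Big(\prod_{X\in S}c_X\Big)\circ r_S .
\]
The first equation restates the test in Step 3. For the second, every parent of a
vertex of $S$ is in $S$, a root, or an input of $Q_S$. All mechanisms not displayed
can therefore be listed last, and they disappear by (P2).

Now take densities, using Lem.~\ref{lem:bend} and Eq.~\eqref{eq:subst}. The factors
become effects, so they commute and can be grouped by component:
\begin{equation}\label{eq:main}
\widehat\omega
\;=\;\Big(\prod_S\prod_{X\in S}\widehat c_X[t_S]\Big)\circ r_A
\;=\;\prod_S\Big(\Big(\prod_{X\in S}\widehat c_X\Big)\circ r_S\Big)[t_S]
\;=\;\prod_S\widehat Q_S[t_S]
\;=\;\prod_S\widehat q_S .
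\end{equation}
The second equality holds because no root has children in two components, any two of
its children being joined by a bi-directed edge.
\end{proof}

In particular, whenever the algorithm does not fail, any two models with the same
$P_*$ have the same counterfactual. No assumption on supports is involved, since the
equality already holds before normalisation.

%*****************************************************************
\section{Outlook}\label{sec:outlook}
%*****************************************************************

Bending reduces each of the three theorems to a manipulation of products. Two
questions raised in \cite{LT} lie beyond this method.

\paragraph{Completeness.}
Theorem~\ref{thm:main} says nothing about the runs which fail. To show that a
counterfactual is not identifiable one must construct two models, and the axioms used
here provide no means of doing so.

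\paragraph{Continuous variables.}
For standard Borel spaces caps exist but are not cancellative, since bending an
atomless distribution gives zero. Theorem~\ref{thm:dsep} and Eq.~\eqref{eq:main} still
hold there, but carry no information about such distributions. A useful continuous
version would need densities relative to reference measures in place of caps.

\appendix

\section{Proof of Lem.~\ref{lem:graph}}\label{app:graph}

\begin{proof}
Call a walk within $A$ \emph{admissible} if each of its visits to $W$ is a collider.
Let $L$ be the set of endpoints of admissible walks starting in $Y$, so that
$Y\subseteq L\subseteq A\setminus W$, and put $M:=A\setminus(W\cup L)$. Two vertices
outside $W$ in the family of some $X\in A$ are joined by an edge or by a walk
$P\to X\leftarrow P'$, and both are admissible. Hence a family which meets $L$ misses
$M$.

It remains to show that $Z\subseteq M$. If not, choose an admissible walk from $Y$ to
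$Z$ with as few colliders as possible, and among these a shortest one.

This walk is a path. Indeed, suppose that $K$ occurs twice, and cut out the stretch
between the two occurrences. The shorter walk is admissible, since if $K\in W$ then
both occurrences were colliders, and so is the merged one. It has no more colliders
than before: if the merged occurrence is a collider, then the old walk read
$\to K\cdots K\leftarrow$, and so had a collider in the stretch $K\cdots K$. This
contradicts our choice.

By d-separation the path is blocked. As it is admissible, it must have a collider $K$
which neither lies in $W$ nor has a descendant there. Since $K\in A$, some directed
path, possibly of length zero, leads from $K$ to $Y\cup Z$. It lies in $A$ and avoids
$W$. If it ends in $Z$, substitute it for the part of the walk after $K$. If it ends in
$Y$, substitute its reverse for the part before $K$. Either way we obtain an admissible
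walk from $Y$ to $Z$ with fewer colliders, a contradiction.
\end{proof}

\end{document}
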